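\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\done}{\hfill$\square$}
\title{A Short Proof of Identification in the\\ Multiplicative Quasi-Instrumental Variable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Liu, Park, Richardson and Tchetgen Tchetgen (2026). The theorem states that, under the \textit{Multiplicative Quasi-Instrumental Variable (MQIV) model}, a modified Wald ratio identifies the average treatment effect on the treated (ATT), even though the instrument may affect the outcome directly and the treatment effect may vary with a hidden confounder. The proof compares the treated units in each instrument arm with that arm as a whole. The direct effect cancels from this comparison, leaving the ATT times the untreated fraction, plus a selection term common to both arms. Subtracting one arm from the other proves the theorem. The argument uses the original assumptions and needs only iterated expectations. As a complement, and under explicit regularity conditions, we derive the efficient influence function, its multiple robustness and the limit law of the cross-fitted estimator from one remainder identity.
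\end{abstract}

\textbf{Keywords:} Effect of Treatment on the Treated, Invalid Instrument, Multiplicative Selection, Wald Ratio.

\section{Introduction}

An instrumental variable (IV) can reveal the effect of a confounded treatment, but point identification requires some restriction beyond validity of the instrument. \citet{robins1994} identified the average treatment effect on the treated (ATT) by requiring it to be the same in each instrument arm. \citet{angrist1996} used monotonicity to identify the effect among compliers, and \citet{wang2018} used additive no-interaction conditions to identify the population effect.

A further option is to let the probability of treatment factor into an instrument term and a confounder term. \citet{hernan2006} showed that the Wald ratio of a valid instrument then equals the ATT. \citet{miv2025} weakened the conditions on the treated potential outcome, and \citet{chen2026} adapted the model to several candidate instruments that need not all be valid.

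A single instrument can also be informative when it violates the exclusion restriction. Building on \citet{lewbel2012}, \citet{genius2021} showed this in several models, including a multiplicative treatment model with a constant treatment effect. \citet{mqiv2026}, henceforth LPRT, introduced the Multiplicative Quasi-Instrumental Variable (MQIV) model, in which the treatment effect may depend arbitrarily on the hidden confounder. Their main theorem identifies the ATT by a modified Wald ratio. Their proof, the only one of the full statement known to us, first identifies the direct effect of the instrument and then evaluates the corrected ratio as a weighted integral over the confounder.

In this paper, we prove the same theorem without either step. Suppressing covariates, with outcome $Y$, treatment $A$ and instrument $Z$, we show that
\begin{equation}\label{eq:intro}
E(Y\mid A=1,Z=z)-E(Y\mid Z=z)=b+\Pr(A=0\mid Z=z)\cdot\mathrm{ATT},
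\end{equation}
where $b$ does not depend on $z$. The two arms thus give two observed points on a line whose slope is the ATT. The slope through those points is the modified Wald ratio. Section~\ref{sec:iden} states the theorem, and Appendix~\ref{a:iden} contains its entire proof. Section~\ref{sec:semi} treats the two estimation theorems of LPRT and is not needed for identification.

\section{Framework and Identification}\label{sec:iden}

\subsection{Causal Structure and Notation}

We keep the setting of LPRT. The observed data are $O=(Y,A,Z,X)$, where $A$ and $Z$ are binary and $X$ denotes covariates. The confounder $U$ is unobserved. The potential treatments are $A^z$, and the potential outcomes $Y^{a,z}$ have finite means. An intervention on the treatment alone yields $Y^a=Y^{a,Z}$. Consistency ($A=A^Z$ and $Y=Y^{A,Z}$) and positivity ($0<\Pr(Z=1\mid X)<1$ and $0<\Pr(A=1\mid Z,U,X)<1$) hold almost surely. The targets are
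\[
\psi(X):=E(Y^{a=1}-Y^{a=0}\mid A=1,X),\qquad \psi:=E(Y^{a=1}-Y^{a=0}\mid A=1).
\]
We write
\begin{align*}
e_z(X)&:=E(Y\mid Z=z,X), & e_{1z}(X)&:=E(Y\mid A=1,Z=z,X),\\
p_z(X)&:=\Pr(A=1\mid Z=z,X), & \phi(X)&:=e_{11}(X)-e_{10}(X).
\end{align*}
The modified Wald ratio is
\[
\delta^*(X):=\frac{e_1(X)-e_0(X)-\phi(X)}{p_1(X)-p_0(X)}.
\]

\subsection{The MQIV Model}

The model consists of five assumptions, in which $a,z,z^*$ range over $\{0,1\}$.

\begin{assumption}[Relevance]\label{as:rel}
$p_1(X)\neq p_0(X)$ almost surely.
\end{assumption}
\begin{assumption}[Independence]\label{as:ind}
$Z\indep (U,A^{z^*},Y^{a,z})\mid X$.
\end{assumption}
\begin{assumption}[Latent Exchangeability]\label{as:exch}
$A^{z^*}\indep Y^{a,z}\mid Z=z,U,X$.
\end{assumption}
\begin{assumption}[Stable Direct Effect]\label{as:sde}
$E(Y^{A,1}-Y^{A,0}\mid A,Z,U,X)=\beta_Z(X)$ for some function $\beta_Z$.
\end{assumption}
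\begin{assumption}[Multiplicative Treatment Model]\label{as:mult}
$\Pr(A=1\mid Z,U,X)=\exp\{\alpha_1(Z,X)+\alpha_2(U,X)\}$ for some functions $\alpha_1,\alpha_2$ with $\alpha_1(0,X)=0$.
\end{assumption}

These are Assumptions 1--5 of LPRT, with their shorthand written out as their proof uses it. Relevance means that $A$ and $Z$ are dependent in almost every stratum of $X$, which is needed for $\delta^*(X)$ to be defined. Independence is joint in the confounder and the potential variables. The direct effect, which LPRT write as $Y^{z=1}-Y^{z=0}$, holds the treatment at its observed value.

\subsection{Comparison with Related Arguments}

\textbf{The proof of LPRT.} Their Appendix A.1 has five stages:
\begin{enumerate}
\item[(i)] it shows that $U\indep Z\mid A=1,X$;
\item[(ii)] it identifies $\beta_Z(X)$ with $\phi(X)$;
\item[(iii)] it expands the corrected Wald numerator over the four cells of $(A,Z)$ given $U$, and regroups it as a latent effect weighted by a latent first stage;
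\item[(iv)] it converts that weight into a density ratio by a second use of Bayes' rule;
\item[(v)] having reached the ATT in the arm $Z=0$, it repeats the calculation for $Z=1$ and pools the two results.
\end{enumerate}
We keep (i), together with the routine passage from Assumptions \ref{as:ind}--\ref{as:sde} to a latent outcome regression, which LPRT display in their structural model (SME). Stages (ii)--(v) are replaced by two averages of that regression.

\textbf{Multiplicative selection.} Fact (i) is classical. It underlies the case-only design \citep{piegorsch1994} and the result of \citet{hernan2006}, and \citet{shahar2017} study it for general colliders. We include its short proof.

\textbf{MR GENIUS.} The closest antecedent of the comparison in \eqref{eq:intro} is Lemma 4.2 of \citet{genius2021}. For binary $A$ and $Z$ without covariates, its estimand reduces to
\[
\frac{E[\{Z-E(Z)\}(A/p_Z-1)Y]}{E[\{Z-E(Z)\}(A/p_Z-1)A]}.
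\]
Given $Z=z$, the variables $(A/p_Z-1)Y$ and $(A/p_Z-1)A$ have means $e_{1z}-e_z$ and $1-p_z$, so this is exactly the modified Wald ratio. The idea of removing a direct effect by centering within arms is therefore present there and in \citet{lewbel2012}. That lemma assumes a constant treatment effect, so it does not cover the MQIV model, and we do not use it.

\textbf{Stable confounding.} \citet[Section 2.3]{qiv2025} also average a latent regression with heterogeneous effects to obtain an ATT that is constant across arms. Their model differs: $U$ and $Z$ are independent in both treatment groups, and the direct effect is multiplicative.

\subsection{The Identification Result under the MQIV Model}

\begin{theorem}[LPRT, Theorem 1]\label{thm1}
Under Assumptions \ref{as:rel}--\ref{as:mult}, $\psi(X)=\delta^*(X)$ almost surely, and $\psi=E\{\delta^*(X)\mid A=1\}$.
\end{theorem}

The proof in Appendix~\ref{a:iden} establishes the conditional form of \eqref{eq:intro},
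\begin{equation}\label{eq:line}
e_{1z}(X)-e_z(X)=b(X)+\{1-p_z(X)\}\,\psi(X),\qquad z=0,1,
\end{equation}
where $b(X):=E(Y^{0,0}\mid A=1,X)-E(Y^{0,0}\mid X)$. Each term has a plain meaning. Everyone in an arm receives the same mean direct effect, so that effect is absent from \eqref{eq:line}. The treated differ from their arm at baseline by $b(X)$, which is the same in both arms because the instrument changes how many units are treated but not their distribution of $U$. Finally, treatment adds $\psi(X)$ to the mean of the treated and only $p_z(X)\psi(X)$ to the mean of the arm.

\section{A Semiparametric Efficient Estimator}\label{sec:semi}

The influence function, estimator and conclusions in this section are due to LPRT. We derive them by the standard method of computing one exact second-order remainder; see \citet{kennedy2022} for a review.

\subsection{Semiparametric Efficiency Bound}

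We suppress the argument $X$ and write $\delta^*_m:=E\{\delta^*(X)\mid A=1\}$ for the marginal functional. Let $\pi_z:=\Pr(Z=z\mid X)$ and $w:=E(Y-A\delta^*-Z\phi\mid X)$, and collect the nuisance functions in $\eta:=(p_0,p_1,\pi_0,\pi_1,e_{10},e_{11},w,\delta^*)$. With $\rho:=\pi_0p_0+\pi_1p_1$ and $c:=\rho/(p_1-p_0)$, define
\[
\gamma(O;\eta):=A\delta^*+c\,\frac{2Z-1}{\pi_Z}
\left\{Y-A\delta^*-Z\phi-w-\frac{A}{p_Z}(Y-Z\phi-e_{10})\right\}.
\]
A working value $\tilde\eta$ determines $\tilde\phi$, $\tilde\rho$ and $\tilde c$ through the same formulas.

\begin{assumption}[Boundedness]\label{as:bounds}
For a constant $C$, we have $E(Y^2\mid X)\le C$, and the true, working and estimated nuisance functions all satisfy $p_z,\ \pi_z,\ |p_1-p_0|\in[1/C,1]$ and $|e_{1z}|,\ |w|,\ |\delta^*|\le C$.
\end{assumption}

LPRT list bounds only for the estimated functions, and none for $1/(p_1-p_0)$ or for $Y$. Their remainder estimates use such bounds implicitly, so we state them. Theorem~\ref{thm1} requires none of them.

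\begin{theorem}[LPRT, Theorem 2]\label{thm2}
Let Assumption \ref{as:bounds} hold.

\textbf{(1)} In the nonparametric model, $\delta^*_m$ has efficient influence function
\[
EIF(O)=\{\gamma(O;\eta)-A\delta^*_m\}/\Pr(A=1),
\]
and hence efficiency bound $\sigma^2:=\operatorname{Var}\{EIF(O)\}$.

\textbf{(2)} We have $E\{\gamma(O;\tilde\eta)-A\delta^*_m\}=0$ whenever $\tilde\eta$ agrees with $\eta$, for $z=0,1$, in one of the following sets of components:
\[
\mc M_1:\ (p_z,\pi_z);\qquad \mc M_2:\ (\delta^*,e_{1z},w);\qquad \mc M_3:\ (\delta^*,e_{1z},\pi_z).
\]
\end{theorem}

\subsection{Asymptotic Theory for the Cross-Fitted Estimator}

Following \citet{chernozhukov2018}, split $N$ independent copies of $O$ into a fixed number $K$ of folds $\mc I_k$, whose sizes differ by at most one. Let $\hat\eta^{(-k)}$ be estimated outside $\mc I_k$. Write $\mb P$ and $\mb P_{\mc I_k}$ for averages over the sample and over a fold, and set
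\[
\hat\delta^*_m:=\frac1K\sum_{k=1}^K\frac{\mb P_{\mc I_k}\{\gamma(O;\hat\eta^{(-k)})\}}{\mb P(A)},\qquad
\hat\sigma^2:=\frac1K\sum_{k=1}^K\mb P_{\mc I_k}\left[\left\{\frac{\gamma(O;\hat\eta^{(-k)})-A\hat\delta^*_m}{\mb P(A)}\right\}^2\right].
\]
For a nuisance function $f$, let $r_f$ be the $L^2$ norm of $\hat f^{(-k)}-f$ under the law of $X$ given $A=1$. The next two conditions, imposed for each $k$ and $z$, are those of LPRT.

\begin{assumption}[Consistent Estimation]\label{as:consis}
$r_f=o_P(1)$ for each component $f$ of $\eta$.
\end{assumption}
\begin{assumption}[Cross-Product Rates]\label{as:rates}
$(r_{\delta^*}+r_{e_{10}})(r_{p_z}+r_{\pi_z})+r_wr_{\pi_z}+r_\phi r_{p_1}=o_P(N^{-1/2})$.
\end{assumption}

\begin{theorem}[LPRT, Theorem 3]\label{thm3}
Under Assumptions \ref{as:bounds}--\ref{as:rates}, $\sqrt N(\hat\delta^*_m-\delta^*_m)$ converges in distribution to $N(0,\sigma^2)$, and $\hat\sigma^2$ converges in probability to $\sigma^2$.
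\end{theorem}

Under the MQIV model, Theorem~\ref{thm1} gives $\delta^*_m=\psi$, so these are statements about the ATT.

\section{Discussion}

We have shown that the modified Wald ratio is the slope of the line \eqref{eq:line}, and that it can be interpreted causally without first identifying the direct effect. That effect is still available, since equation \eqref{eq:treated} below gives $\phi(X)=\beta_Z(X)$ at once.

The proof also shows what happens when the direct effect varies with the confounder. If $\beta_Z(X)$ in Assumption~\ref{as:sde} is replaced by $\beta_Z(U,X)$, then \eqref{eq:arm} contains its population mean and \eqref{eq:treated} contains its mean among the treated. Nothing else changes, so
\[
\delta^*(X)-\psi(X)=\frac{E\{\beta_Z(U,X)\mid X\}-E\{\beta_Z(U,X)\mid A=1,X\}}{p_1(X)-p_0(X)}.
\]
The modified Wald ratio therefore remains equal to the conditional ATT exactly when these two means agree. Their difference is a natural parameter for the sensitivity analysis that LPRT suggest as future work.

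\clearpage
\appendix

\section{Proof of the Identification Result}\label{a:iden}

We prove Theorem~\ref{thm1}. Until the last sentence, everything is conditional on $X$, which we suppress except in $\psi(X)$.

\textit{Step 1: The outcome regression.} By Assumption~\ref{as:ind}, the pair $(A^{z^*},Y^{a,z})$ is independent of $Z$ given $U$. The event $Z=z$ can thus be dropped from Assumption~\ref{as:exch}, and $Z$, $A^{z^*}$, $Y^{a,z}$ are mutually independent given $U$. Since $A=A^{z^*}$ on $\{Z=z^*\}$,
\[
E(Y^{a,z}\mid A,Z,U)=E(Y^{a,z}\mid U)=:m_{az}(U).
\]
Assumption~\ref{as:sde} now says that $m_{a1}(U)-m_{a0}(U)=\beta_Z$ on $\{A=a\}$, and hence almost surely by positivity. With $m:=m_{00}$ and $\tau:=m_{10}-m_{00}$, this gives
\begin{equation}\label{eq:reg}
E(Y^{a,z}\mid A,Z,U)=m(U)+\beta_Z\,z+a\,\tau(U).
\end{equation}
In particular, $\psi(X)=E\{\tau(U)\mid A=1\}$.

\textit{Step 2: The treated have the same law of $U$ in both arms.} For integrable $h(U)$, Assumption~\ref{as:mult} and $Z\indep U$ give
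\begin{equation}\label{eq:tilt}
E\{h(U)\mid A=1,Z=z\}
=\frac{e^{\alpha_1(z)}E\{e^{\alpha_2(U)}h(U)\}}{e^{\alpha_1(z)}E\{e^{\alpha_2(U)}\}}
=E\{h(U)\mid A=1\},
\end{equation}
where the second equality holds because the ratio is free of $z$.

\textit{Step 3: Two averages.} By \eqref{eq:reg} and consistency, $E(Y\mid A,Z,U)=m(U)+\beta_ZZ+A\tau(U)$. Average this over the arm $\{Z=z\}$ and over its treated part $\{A=1,Z=z\}$. Using $Z\indep U$ and \eqref{eq:tilt},
\begin{align}
e_z&=E\{m(U)\}+\beta_Z\,z+p_z\,\psi(X),\label{eq:arm}\\
e_{1z}&=E\{m(U)\mid A=1\}+\beta_Z\,z+\psi(X).\label{eq:treated}
\end{align}
Their difference is \eqref{eq:line}. Subtracting the case $z=1$ of \eqref{eq:line} from the case $z=0$ yields
\[
e_1-e_0-\phi=(p_1-p_0)\,\psi(X),
\]
so $\psi(X)=\delta^*(X)$ by Assumption~\ref{as:rel}. Averaging over $X$ given $A=1$ gives the formula for $\psi$. \done

\section{Proof of the Efficient Influence Function}\label{a:semi}

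We prove Theorem~\ref{thm2}. No causal assumption is used here or in Appendix~\ref{a:asym}.

\textbf{\textit{The Remainder Identity.}} By the definition of $\delta^*$, the quantity $e_z-z\phi-p_z\delta^*$ is the same for $z=0$ and $z=1$. It therefore equals its average over $Z$ given $X$, which is $w$. For a working value $\tilde\eta$, put $\Delta f:=f-\tilde f$, $s_z:=\pi_z/\tilde\pi_z$ and $t_z:=p_z/\tilde p_z$. Given $Z=z$ and $X$, the term in braces in $\gamma(O;\tilde\eta)$ then has mean
\[
p_z\Delta\delta^*+z\Delta\phi+\Delta w-t_z(z\Delta\phi+\Delta e_{10}).
\]
Multiply by $\tilde c(2z-1)s_z$, sum over $z$, and add $E(A\tilde\delta^*-A\delta^*\mid X)=-\rho\Delta\delta^*$. Since $E\{A\delta^*(X)\}=E(A)\delta^*_m$, we obtain
\begin{equation}\label{eq:rem}
E\{\gamma(O;\tilde\eta)-A\delta^*_m\}=E(R),
\end{equation}
where
\begin{align*}
R={}&\{\tilde c(s_1p_1-s_0p_0)-\rho\}\Delta\delta^*-\tilde c(s_1t_1-s_0t_0)\Delta e_{10}\\
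&+\tilde c(s_1-s_0)\Delta w+\tilde c\,s_1(1-t_1)\Delta\phi.
\end{align*}
The first two coefficients vanish when $(\tilde p_z,\tilde\pi_z)=(p_z,\pi_z)$ for both $z$. The third vanishes when $\tilde\pi_z=\pi_z$ for both $z$, and the fourth when $\tilde p_1=p_1$. All four are Lipschitz in the working values under Assumption~\ref{as:bounds}. Hence, up to a constant depending only on $C$,
\begin{equation}\label{eq:bound}
|R|\lesssim\sum_{z}\Big\{(|\Delta\delta^*|+|\Delta e_{10}|)(|\Delta p_z|+|\Delta\pi_z|)+|\Delta w||\Delta\pi_z|\Big\}+|\Delta\phi||\Delta p_1|.
\end{equation}

\textbf{\textit{Multiple Robustness Property.}} The right side of \eqref{eq:bound} is zero under each of $\mc M_1$, $\mc M_2$ and $\mc M_3$. This proves part (2), and also shows that $E\{EIF(O)\}=0$.

\textbf{\textit{Deriving the EIF.}} Let $dP_v=(1+vS)\,dP$, where $S$ is bounded with mean zero. Conditional means under $P_v$ have the form $E\{V(1+vS)\mid\cdot\}/E(1+vS\mid\cdot)$. By Assumption~\ref{as:bounds}, it follows that $\eta_v-\eta=O(v)$ uniformly in $X$, and that $P_v$ satisfies the same bounds with a larger constant for small $v$. Apply \eqref{eq:rem} and \eqref{eq:bound} with $P_v$ as the true law and $\eta$ as the working value. This gives $E_v\{\gamma(O;\eta)-A\delta^*_{m,v}\}=O(v^2)$, and so
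\begin{align*}
E_v(A)\,(\delta^*_{m,v}-\delta^*_m)&=E_v\{\gamma(O;\eta)-A\delta^*_m\}+O(v^2)\\
&=v\,E(A)\,E\{EIF(O)S\}+O(v^2).
\end{align*}
The derivative of $\delta^*_{m,v}$ at $v=0$ is therefore $E\{EIF(O)S\}$. The scores $S$ are dense in the space of square-integrable functions with mean zero, and $EIF(O)$ belongs to that space. This proves part (1). \done

\section{Proof of Asymptotic Normality}\label{a:asym}

We prove Theorem~\ref{thm3}. Let $D_k:=\gamma(O;\hat\eta^{(-k)})-\gamma(O;\eta)$, and let $E^{(-k)}$ denote expectation over $O$ with $\hat\eta^{(-k)}$ held fixed. Since $\rho\ge 1/C$, the $L^2$ norms under the law of $X$ and under its law given $A=1$ are equivalent. Equations \eqref{eq:rem} and \eqref{eq:bound}, the Cauchy--Schwarz inequality and Assumption~\ref{as:rates} then give $E^{(-k)}(D_k)=o_P(N^{-1/2})$. Assumption~\ref{as:bounds} gives $|D_k|\lesssim(1+|Y|)\,|\hat\eta^{(-k)}(X)-\eta(X)|$, so $E^{(-k)}(D_k^2)=o_P(1)$ by Assumption~\ref{as:consis}. Applying the Chebyshev and Markov inequalities conditionally on the data outside $\mc I_k$,
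\[
\mb P_{\mc I_k}(D_k)=o_P(N^{-1/2}),\qquad \mb P_{\mc I_k}(D_k^2)=o_P(1).
\]
The average $K^{-1}\sum_k\mb P_{\mc I_k}$ gives each observation weight $N^{-1}\{1+O(N^{-1})\}$. Therefore
\[
\hat\delta^*_m-\delta^*_m=\frac{\mb P\{\gamma(O;\eta)-A\delta^*_m\}}{\mb P(A)}+o_P(N^{-1/2}),
\]
and the limit law follows from the central limit theorem and Slutsky's lemma.

\textbf{\textit{Consistent Variance Estimation.}} On fold $k$, the numerator inside $\hat\sigma^2$ differs from $\gamma(O;\eta)-A\delta^*_m$ by $D_k-A(\hat\delta^*_m-\delta^*_m)$, whose empirical $L^2$ norm is $o_P(1)$. The triangle inequality and the law of large numbers give $\hat\sigma^2\to\sigma^2$ in probability. \done

\end{document}
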